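# Conservative Confidence Limits of Optimal Order from Target and Proposal Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $m$ independent draws from a target distribution are available together with $n$ independent draws from a proposal, and that the importance weights are known only up to a constant. We give explicit confidence intervals for bounded expectations and for the normalizing constant that are valid for all distributions and all sample sizes. For the expectation of a $[0,1]$-valued function, at level $1-\alpha$, the expected length is at most a universal constant times $\min\{1,\sqrt{V\log(1/\alpha)}+\log(1/\alpha)/m\}$, where $V$ is the semiparametric variance bound. When the weights are not bounded in advance, no valid interval is shorter by more than a constant factor at any pair of distributions. The construction uses ratios of permanents, and it extends to one-sided limits based on independent samples from any $k$ unnormalized distributions. There it is optimal in the same sense, within a factor of order $\sqrt k$ up to an iterated logarithm. A single target draw already makes self-normalized importance sampling of a nonnegative function locally minimax up to a constant, at every sample size.

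## 1 Introduction

Error bars for importance sampling are unreliable. The proposal may miss a region that matters under the target, and then nothing in the sample reveals the omission. Harrison (2012) showed that one observation from the target is enough to make importance sampling p-values valid. He closed by asking how a small target sample and a large proposal sample are best combined for other kinds of inference. He also asked whether one target observation can improve point estimates, and whether corrected approximations should carry standard errors.

The large-sample answer to the first question is classical. It is the maximum likelihood estimator behind the acceptance ratio method, biased sampling models and bridge sampling (Bennett, 1976; Vardi, 1985; Meng and Wong, 1996; Kong et al., 2003). Its standard errors, however, carry no guarantee when the target sample is small or the overlap is poor. Here we give an answer that holds at every sample size.

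Let $X_1,\dots,X_m$ be drawn from the target $P$ and $Y_1,\dots,Y_n$ from the proposal $Q$, all independently, with $m,n\ge1$ and $P\ll Q$. We can evaluate $w=c\,dP/dQ$, but the constant $c$ is unknown. The goal is inference about $\theta\triangleq\int f\,dP$ for a given $f\ge0$. Pool the samples into $Z_1,\dots,Z_N$, where $N=m+n$. For a list of numbers, let $e_j$ be the sum and $\bar e_j$ the average of all products of $j$ distinct entries. For $1\le j\le m$ define

$$
U_j\triangleq\frac{\sum_{|K|=m}\ \bar e_j\bigl(f(Z_i):i\in K\bigr)\prod_{i\in K}w(Z_i)}{\sum_{|K|=m}\ \prod_{i\in K}w(Z_i)}, \tag{1}
$$

where $K$ ranges over subsets of $\{1,\dots,N\}$. When $m=1$, this is the self-normalized average with the target observation included, which is the form of Harrison's corrected p-value. In general $U_j$ is unbiased for $\theta^j$. By Markov's inequality, $(\alpha U_j)^{1/j}$ is therefore a lower confidence limit for each fixed $j$.

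We show that the best of these limits can be selected after seeing the data. If $f$ is an indicator, the selection costs nothing:

$$
\Pr\Bigl(\max_{1\le j\le m}(\alpha U_j)^{1/j}>\theta\Bigr)\le\alpha .
$$

For general $f$ it costs an adjustment of $\alpha$ that stays bounded as the sample sizes grow. We then show that the resulting limits are optimal up to a universal constant at every $(P,Q)$, among limits that are valid without advance bounds on the weights.

For bounded $f$, the optimal length has two terms. One is the classical standard error. The other, of order $1/m$, pays for what the samples may have missed. Thus, with enough proposal draws, $m$ target draws certify the accuracy that about $m^2$ would give alone. The same construction handles normalizing constants and any number of proposals, because all nuisance normalizing constants cancel from it exactly.

## 2 Main results

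We use the model of Kong et al. (2003). Let $q_0,q_1,\dots,q_k$ be known nonnegative measurable functions on a space $S$. An *instance* is a $\sigma$-finite measure $\nu$ on $S$ for which the integrals $c_r\triangleq\int q_r\,d\nu$ are finite, and positive for $r\ge1$. Put $Q_r\triangleq q_r\nu/c_r$. We observe $n_r\ge1$ draws from $Q_r$ for each $r=1,\dots,k$, all independent, and we write $m\triangleq n_1$ and $N\triangleq\sum_r n_r$. The quantity of interest is

$$
\rho\triangleq c_0/c_1 .
$$

Taking $q_0=fq_1$ gives an expectation under $Q_1$. Taking $q_0=q_r$ gives a ratio of normalizing constants. The introduction is the case $k=2$, $\nu=Q$, $q_1=w$, $q_2=1$.

Fix $0<\alpha\le1/e$ and put $t\triangleq\log(1/\alpha)$. A possibly randomized statistic $L'$ is a *valid lower limit* if $\Pr_\nu(L'>\rho)\le\alpha$ for every instance $\nu$. Treating $\nu$ as unknown expresses the fact that the $q_r$ can be evaluated but not integrated.

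For $0\le j\le m$, consider all ways of labelling $N$ points so that the labels $0,1,2,\dots,k$ are used $j,\,m-j,\,n_2,\dots,n_k$ times. Let $\ell_j(z_1,\dots,z_N)$ be the average of $\prod_i q_{\mathrm{label}(i)}(z_i)$ over these labellings. It is a permanent divided by $N!$. For the pooled sample $\boldsymbol Z$ we have $\ell_0(\boldsymbol Z)>0$ almost surely, and we define

$$
U_j\triangleq\ell_j(\boldsymbol Z)/\ell_0(\boldsymbol Z).
$$

This agrees with (1). Let $J$ be the set of powers of two in $[1,m]$, and define

$$
\kappa\triangleq\min\{|J|,\ 10+\log_2(kt)\},\qquad
L\triangleq\max_{j\in J}(\alpha U_j/\kappa)^{1/j},\qquad
L_*\triangleq\max_{1\le j\le m}(\alpha U_j)^{1/j}.
$$

**Theorem 1.** *$\mathrm E\,U_j\le\rho^j$, with equality if $Q_0\ll Q_1$. The limit $L$ is valid.*

**Theorem 2.** *Let $k=2$. If $q_0=q_2$, or if $q_0=\mathbb 1_Aq_1$ for a measurable set $A$, then $L_*$ is valid.*

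Both statements are trivial if $\rho=0$, so from now on $\rho>0$. Write $Q_rh$ and $\mathrm{Var}_r(h)$ for the mean and variance of $h$ under $Q_r$, and define

$$
\mathcal H(s)\triangleq\Bigl\{h:S\to[0,1]\ :\ \sum_{r=1}^kn_r\mathrm{Var}_r(h)\le s\Bigr\},\qquad
\omega(s)\triangleq\sup_{h\in\mathcal H(s)}(Q_0h-Q_1h).
$$

Since $\mathcal H(s)$ is closed under $h\mapsto1-h$, the supremum is also that of $|Q_0h-Q_1h|$. The modulus $\omega$ is nondecreasing, and rescaling $h$ shows that

$$
\omega(bs)\le\sqrt b\,\omega(s)\qquad(b\ge1). \tag{2}
$$

**Theorem 3.** *Let $\tau\triangleq t+\log\kappa$. At every instance,*

$$
\mathrm E\,(1-L/\rho)_+\le50\,\{\omega(k\tau)+\tau/m\}.
$$

*The same bound holds for $L_*$ with $\tau=t$.*

Part of the matching lower bound uses the condition

$$
\inf_{z:\,q_1(z)>0}\ \max_{r\in\{0,2,\dots,k\}}\ q_r(z)/q_1(z)=0 . \tag{R}
$$

This is a condition on $S$ and not on $\nu$. It says that the procedure has not been told in advance that points with extreme weights cannot occur. For an expectation, these are points with very large $w$ and with $f$ near zero.

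**Theorem 4.** *Let $\Delta\triangleq\max\{\omega(t),\min(1,t/m)\}$ if (R) holds, and $\Delta\triangleq\omega(t)$ otherwise. Every valid lower limit $L'$ satisfies, at every instance,*

$$
\Pr\bigl(1-L'/\rho\ge\Delta/3\bigr)\ge1-\alpha^{1/4},
\qquad\text{and hence}\qquad
\mathrm E\,(1-L'/\rho)_+\ge\Delta/14 .
$$

The ratio $\tau/t$ is at most a constant times $\log\log(16k)$, and $(1-L/\rho)_+\le1$. So under (R), Theorems 3 and 4 and inequality (2) give

$$
\mathrm E_\nu(1-L/\rho)_+\ \le\ C\sqrt{k\log\log(16k)}\ \inf_{L'\text{ valid}}\mathrm E_\nu(1-L'/\rho)_+ , \tag{3}
$$

with $C$ universal. This holds for every $\nu$ and all sample sizes, although the competitor $L'$ may be designed for that particular $\nu$. No overlap or second-moment condition is needed. Appendix B shows that the gap of order $\sqrt k$ between Theorems 3 and 4 is unavoidable, up to a logarithm, in any bound stated through $\omega$.

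The next result concerns point estimation.

**Theorem 5.** *At every instance, $\mathrm E\,|U_1/\rho-1|\le2\,\omega(k/4)$. Let $\mathcal N\triangleq\{(1-h/2)\nu:h\in\mathcal H(1)\}$, and let $\rho'$ denote the value of $\rho$ at $\nu'$. Then*

$$
\sup_{\nu'\in\mathcal N}\mathrm E_{\nu'}|U_1/\rho'-1|\le7\,\omega(k),
\qquad
\inf_{\widehat\rho}\ \sup_{\nu'\in\mathcal N}\mathrm E_{\nu'}|\widehat\rho/\rho'-1|\ge\omega(1)/44,
$$

*where $\omega$ is computed at $\nu$ and the infimum is over all estimators.*

The constants above are not sharp. The last theorem describes the large-sample behavior in terms of the information bound for $\log\rho$,

$$
\sigma^2\triangleq\sup_h\frac{(Q_0h-Q_1h)^2}{\sum_rn_r\mathrm{Var}_r(h)} .
$$

**Theorem 6.** *Fix an instance with $Q_0\ne Q_1$, and let the sample sizes grow in fixed proportions. Assume that $Q_0$ has a square-integrable density with respect to $Q_1+\dots+Q_k$. Assume also that the graph on $\{1,\dots,k\}$ joining distributions that are not mutually singular is connected. Then there is a centered sum $T$ of independent terms, with variance $\sigma^2$ and with $T/\sigma$ asymptotically standard normal, such that*

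$$
\mathrm E\,|U_1/\rho-1-T|=o(\sigma),\qquad
\log(L_*/\rho)\ge T-\sigma\sqrt{2t}-o_p(\sigma).
$$

So $U_1$ is asymptotically efficient. In the cases of Theorem 2, exact validity costs asymptotically no more than replacing the normal quantile $z_\alpha$ by $\sqrt{2\log(1/\alpha)}$. The ratio of the two tends to one as $\alpha\to0$.

All proofs are in Appendix A. Several ingredients have precedents.

- The unbiasedness of (1) for $m=1$ is the device of Midzuno (1952). Averaging over labellings is used in infinite swapping (Dupuis et al., 2012), and Neal (2005) gives a different unbiased estimator of a ratio from several samples.
- Grosse, Ghahramani and Adams (2015) use an exact target draw and Markov's inequality to bound a normalizing constant from both sides. That is the case $j=1$ of the principle used here, in which the factor $\alpha$ does not fade as the samples grow.
- For a single sample, the maximal inequality in Theorem 2 is a known result on elementary symmetric means of independent e-values (Ming, Shen and Wang, 2026; see also Ming et al., 2026). Our first-crossing argument adapts that idea to two samples.
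- Moduli of continuity as benchmarks come from Donoho and Liu (1991) and Cai and Low (2004). Lemmas 1 and 2 below are in the spirit of privacy amplification by shuffling (Balle et al., 2019).

Finite-sample error bounds for a proposal sample alone are given by Chatterjee and Diaconis (2018) and by Block and Shetty (2026). They involve features of $(P,Q)$ that the sample cannot certify. The standard theory for several samples is asymptotic (Gill, Vardi and Wellner, 1988; Shirts and Chodera, 2008). We know of no earlier confidence limits for that model that are both valid and optimal in order at all sample sizes.

## 3 Practical considerations

Up to a multinomial coefficient, $\ell_j(\boldsymbol Z)$ is a coefficient of the polynomial

$$
\prod_{i=1}^N\ \sum_{r=0}^kx_r\,q_r(Z_i).
$$

Multiplying the factors one at a time computes all the $U_j$ in polynomial time for fixed $k$, using only sums and products of nonnegative numbers. Formula (1) takes $O(Nm^2)$ operations, so the cost is linear in the size of the proposal sample. The cost of this direct method grows exponentially in $k$.

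The limit $L_*$ is always at least $L$, and it should be used whenever Theorem 2 applies. We have not proved that it is valid in other cases. If a desired accuracy is known beforehand, one can instead fix a single $j$ and report $(\alpha U_j)^{1/j}$, which is valid for every $k$ and $q_0$.

The draws must be exact and independent, and the functions $q_r$ must not be chosen from the same draws. In particular, the results do not cover correlated Markov chain output.

## 4 Applications

We return to the two samples of the introduction. Define

$$
\pi\triangleq\frac{mw}{mw+nc},\qquad\text{so that}\qquad\pi\cdot(mP+nQ)=mP. \tag{4}
$$

The function $\pi$ involves the unknown $c$ and is used only in the analysis. Below, $C$ denotes a universal constant.

### 4.1 Expectations and probabilities

Let $0\le f\le1$, and put

$$
\beta\triangleq\frac{Q(\pi f)}{Q\pi},\qquad V\triangleq\frac1m\,P\bigl[\pi\,(f-\theta)(f-\beta)\bigr].
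$$

Let $\mathcal I$ run from the lower limit $L$ for $Pf$ to one minus the lower limit $L$ for $P(1-f)$, each computed at level $\alpha/2$. If $f$ is an indicator, $L_*$ may replace $L$.

**Corollary 7.** *Let $\alpha\le1/10$. The interval $\mathcal I$ has coverage at least $1-\alpha$, and its expected length is at most*

$$
C\min\bigl\{1,\ \sqrt{tV}+t/m\bigr\}.
$$

*Suppose that (R) holds for both $f$ and $1-f$. Then every interval with coverage at least $1-\alpha$ at all instances has expected length at least $C^{-1}\min\{1,\sqrt{tV}+t/m\}$ at each instance.*

Since $V\le P\pi/m$, dominated convergence gives $V\to0$ as $n\to\infty$ with $m$ fixed. This holds even if the weights have infinite variance. The optimal length is then of order $\min(1,t/m)$, whereas the target sample alone typically gives $\sqrt{t/m}$.

The corollary also bears on Harrison's question about standard errors. With one target draw, and therefore also with none, no valid two-sided interval shrinks as $n\to\infty$. When the weights are unnormalized and unrestricted, guaranteed error bars of length $\varepsilon$ require on the order of $t/\varepsilon$ target draws. That many suffice once $n$ is large enough.

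### 4.2 Normalizing constants

Let $\bar e_j$ now denote the symmetric means of the pooled weights $w(Z_1),\dots,w(Z_N)$, with $\bar e_0=1$. Applying Theorem 2 to $c$ and to $1/c$ gives the limits

$$
c_-\triangleq\max_{1\le j\le n}\Bigl(\frac{\alpha\,\bar e_{m+j}}{\bar e_m}\Bigr)^{1/j},
\qquad
c_+\triangleq\min_{1\le j\le m}\Bigl(\frac{\bar e_m}{\alpha\,\bar e_{m-j}}\Bigr)^{1/j}.
$$

With $D\triangleq n\,Q\pi$, the information bound is Bennett's variance

$$
\sigma^2=\frac1D-\frac1m-\frac1n .
$$

**Corollary 8.** *We have $\Pr(c_->c)\le\alpha$ and $\Pr(c_+<c)\le\alpha$. Moreover,*

$$
\mathrm E\,(1-c_-/c)_++\mathrm E\,(1-c/c_+)_+\le C\min\bigl\{1,\ \sigma\sqrt t+t/m+t/n\bigr\}.
$$

*If $w$ takes arbitrarily small and arbitrarily large values on $S$, then every valid pair of limits satisfies the reverse inequality with $C^{-1}$ in place of $C$.*

Bennett's asymptotic formula, with two extra terms, therefore gives the order of the certifiable accuracy of bridge sampling at all sample sizes.

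### 4.3 A single observation from the target

For $m=1$ and $f\ge0$ with $0<\theta<\infty$, the estimator is

$$
U_1=\frac{w(X)f(X)+\sum_iw(Y_i)f(Y_i)}{w(X)+\sum_iw(Y_i)} .
$$

It is unbiased. By Theorem 5 its mean relative error is at most $2\omega(1/2)$ at every instance, and it is locally minimax up to a universal constant.

No estimator that uses only the proposal sample obeys a bound of this form. To see this, take $S=\{0,1\}$, with $w(0)=1$, $w(1)=\eta^{-2}$, $f(0)=1$ and $f(1)=2$. Compare the instances $\nu=\delta_0$ and $\nu=\delta_0+\eta\delta_1$. At both, $\omega$ is bounded by the total variation distance between $Q_0$ and $Q_1$, which is at most $\eta$. The values of $\theta$ are $1$ and nearly $2$. Yet the two proposal samples can be coupled to agree with probability at least $1-n\eta$, so as $\eta\to0$ the error at one of the two instances stays bounded away from zero.

## 5 Discussion

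Harrison's correction pools one target observation with the proposal sample. Pooling $m$ of them yields unbiased estimates of the first $m$ powers of an expectation. These powers contain, up to a constant factor in accuracy, everything that can be certified about the expectation without further knowledge of the weights.

Three questions remain. We do not know whether $L_*$ is valid for all $k$ and $q_0$. We do not know whether an equally simple valid limit attains $z_\alpha$ in Theorem 6. Finally, Appendix B shows that $\omega$ alone does not determine the best accuracy when $k$ is large, but it leaves open whether some procedure satisfies (3) with no dependence on $k$.

## Appendix A: Proofs

Let $B_j$ be the law of a randomly permuted list of independent draws, with $j,\,m-j,\,n_2,\dots,n_k$ of them from $Q_0,Q_1,Q_2,\dots,Q_k$. Its density with respect to $\nu^N$ is

$$
\ell_j\Big/\Bigl(c_0^{\,j}\,c_1^{\,m-j}\prod_{r\ge2}c_r^{\,n_r}\Bigr).
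$$

Symmetric functions of $\boldsymbol Z$ have the same law as under $B_0$. Hence, with $M_j\triangleq U_j/\rho^j$,

$$
\mathrm E\,(M_j\mathbb 1_F)=B_j(F)\qquad\text{for every symmetric }F\subseteq\{\ell_0>0\}. \tag{5}
$$

The upper bounds rest on comparing $B_i$ with $B_{i+1}$. Fix a symmetric event $F$ and an integer $0\le i\le m/2$. Let $\boldsymbol W$ consist of independent draws with counts $i,\,m-i-1,\,n_2,\dots,n_k$, and define

$$
h(z)\triangleq\Pr\bigl((z,\boldsymbol W)\in F\bigr),\qquad\text{so that}\qquad Q_1h=B_i(F),\quad Q_0h=B_{i+1}(F). \tag{6}
$$

For $r\ge1$, let *experiment $r$* consist of $\boldsymbol W$ and one further independent draw from $Q_r$. It has $n_r'$ draws with label $r$, where $n_1'=m-i\ge m/2$ and $n_r'=n_r+1$ for $r\ge2$. By symmetry, the conditional probability of $F$ given any one of these draws is the same function $h$, in every experiment.

**Lemma 1.** *For symmetric $F$ and $0\le i\le m/2$, we have $|B_{i+1}(F)-B_i(F)|\le\omega((k+1)/4)$. For $i=0$ the bound improves to $\omega(k/4)$.*

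*Proof.* In experiment $r$, the centered conditional expectations of $\mathbb 1_F$ given single draws are projections onto mutually orthogonal subspaces. Therefore $n_r'\mathrm{Var}_r(h)\le\mathrm{Var}(\mathbb 1_F)\le1/4$. Summing over $r$ gives $h\in\mathcal H((k+1)/4)$, and $h\in\mathcal H(k/4)$ when $i=0$. Now apply (6). ∎

**Lemma 2.** *Let $F$ be symmetric, $0\le i\le m/2$ and $s\ge1$. If $B_i(F)\ge e^{-s}$, then*

$$
\sqrt{B_{i+1}(F)/B_i(F)}\ \ge\ 1-2\,\omega\bigl((k+1)s\bigr)-\frac{3s}{2m}.
$$

*Proof.* Put $p\triangleq B_i(F)$ and $\mu_r\triangleq Q_rh$. If $\mu_r>0$, condition experiment $r$ on $F$. The conditional law has relative entropy $\log(1/\mu_r)$ with respect to the original product law. Under it, each draw with label $r$ has marginal $hQ_r/\mu_r$. Relative entropy with respect to a product law is at least the sum of the marginal relative entropies, and each of these is at least the squared Hellinger distance. Thus

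$$
n_r'\,Q_r\bigl(\sqrt{h/\mu_r}-1\bigr)^2\le\log(1/\mu_r). \tag{7}
$$

Let $g\triangleq\min\{1,\sqrt{h/(4p)}\}$. We claim that $n_r'\mathrm{Var}_r(g)\le s$ for every $r\ge1$.

- If $\mu_r=0$, the variance is zero.
- If $\mu_r\ge4p$, then $0\le1-g\le|1-\sqrt{h/\mu_r}|$. The claim follows from (7), since $\log(1/\mu_r)\le s$.
- Otherwise $y\triangleq\mu_r/(4p)$ lies in $(0,1)$. Truncation does not increase variance, so (7) gives
$$
n_r'\mathrm{Var}_r(g)\le y\log(1/\mu_r)\le y\log(1/y)+ys\le(1-y)+ys\le s .
$$

It follows that $g\in\mathcal H((k+1)s)$.

Next put $v\triangleq\sqrt{h/p}$ and $H\triangleq Q_1(v-1)^2$. Since $Q_1v^2=1$, we have $Q_1v=1-H/2$, and (7) gives $H\le2s/m$. Also $2g=\min(2,v)\ge v-(v-1)^2/4$. Hence $Q_1(2g)\ge1-3H/4\ge1-3s/(2m)$. Finally,

$$
\sqrt{B_{i+1}(F)/p}=\sqrt{Q_0v^2}\ \ge\ Q_0(2g)\ \ge\ Q_1(2g)-2\,\omega\bigl((k+1)s\bigr).\qquad∎
$$

**Lemma 3.** *Let $h\in\mathcal H(s)$ with $d\triangleq Q_0h-Q_1h\ge0$, and let $\nu'\triangleq(1-h/2)\nu$. Then $\rho'\le\rho(1-d/2)$. Moreover, $\Pr_\nu(F)^2\le e^s\Pr_{\nu'}(F)$ for every event $F$ determined by the labelled data and any auxiliary randomization.*

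*Proof.* Put $u\triangleq1-h/2\in[1/2,1]$. Then $\rho'/\rho=Q_0u/Q_1u=1-d/(2Q_1u)\le1-d/2$. If $u_1,u_2$ are independent copies of $u$ under $Q_r$, then

$$
Q_ru\cdot Q_r(1/u)=1+\mathrm E\,\frac{(u_1-u_2)^2}{2u_1u_2}\le1+\mathrm{Var}_r(h).
$$

The likelihood ratio $\Lambda\triangleq d\Pr_\nu/d\Pr_{\nu'}$ therefore satisfies

$$
\mathrm E_{\nu'}\Lambda^2=\prod_r\{Q_ru\cdot Q_r(1/u)\}^{n_r}\le e^s .
$$

Apply the Cauchy–Schwarz inequality to $\mathrm E_{\nu'}(\Lambda\mathbb 1_F)$. ∎

### A.1 Proof of Theorem 1

By (5), $\mathrm E M_j=B_j(\ell_0>0)\le1$. If $Q_0\ll Q_1$, then $B_j\ll B_0$ and equality holds.

Let $x\triangleq\kappa/\alpha$. It suffices to show that $\sum_{j\in J}\Pr(M_j\ge x)\le\kappa/x$. Each term is at most $1/x$, which settles the case $\kappa=|J|$. So let $\kappa=10+\log_2(kt)$, in which case $x\ge10$.

Put $a\triangleq\omega(1)$. If $a=0$, then (2) gives $Q_0=Q_1$, and every $M_j$ equals one. Otherwise put $y\triangleq2(1+\log x)$ and divide $J$ into three parts.

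*Small $j$: those with $j\le m/2$ and $ja\sqrt k\le1$.* Take $F=\{\ell_0>0,\ M_j\ge x\}$. By (5), Lemma 1 and (2),

$$
(x-1)B_0(F)\le B_j(F)-B_0(F)\le ja\sqrt k .
$$

Since the $j$ are powers of two, these terms sum to at most $2/(x-1)\le2.4/x$.

*Large $j$: those with $ja\ge y$.* Apply Lemma 3 with $s=1$, use Markov's inequality for $U_j$ under $\nu'$, and let $d\uparrow a$. This gives

$$
\Pr(M_j\ge x)^2\le e^{1-ja/2}/x .
$$

Index the large $j$ in increasing order by $i=0,1,\dots$. The $i$th has $ja\ge2^iy$, so its term is at most $x^{-1}(ex)^{(1-2^i)/2}$. These terms sum to at most $1.3/x$.

*Remaining $j$.* At most one member of $J$ exceeds $m/2$, and at most $1+\log_2(y\sqrt k)$ satisfy $1/\sqrt k<ja<y$. Each contributes at most $1/x$.

Adding the three parts,

$$
x\sum_{j\in J}\Pr(M_j\ge x)\le7+\log_2\bigl\{\sqrt k\,(1+\log x)\bigr\}.
$$

Finally, $1+\log x=1+t+\log\kappa\le3.31+t+0.15\log(kt)\le8t\sqrt k$. So the right side is at most $10+\log_2(kt)=\kappa$. ∎

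### A.2 Proof of Theorem 2

Discard the points at which $q_1=q_2=0$. We may then assume that $q_1$ and $q_2$ are both positive. Indeed, replace them by $q_1+\eta q_2$ and $q_2+\eta q_1$, and change $q_0$ accordingly. As $\eta\downarrow0$, the law of the data converges in total variation and each $M_j$ converges almost surely. The bound $\Pr(\max_jM_j>1/\alpha)\le\alpha$ then passes to the limit by Fatou's lemma.

Let $F_j\triangleq\{\max_{1\le i\le j}M_i>1/\alpha\}$, with $F_0$ empty. We will show that

$$
B_j(F_{j-1})\ge B_{j-1}(F_{j-1})\qquad(1\le j\le m). \tag{8}
$$

The theorem follows, because (5) and (8) give

$$
B_0(F_m)\le\alpha\sum_{j=1}^mB_j(F_j\setminus F_{j-1})
\le\alpha\sum_{j=1}^m\bigl\{B_j(F_j)-B_{j-1}(F_{j-1})\bigr\}\le\alpha .
$$

To prove (8), we couple $B_{j-1}$ and $B_j$ so that none of $U_1,\dots,U_m$ decreases. We use a consequence of Newton's inequalities: the elementary symmetric polynomials of positive numbers, extended by zero outside their range, satisfy

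$$
e_i\,e_{l-1}\ge e_{i-1}\,e_l\qquad(i<l). \tag{9}
$$

*Case $q_0=q_2$.* Put $v\triangleq q_2/q_1$. Then $U_i=\bar e_{n_2+i}/\bar e_{n_2}$, evaluated at $v(Z_1),\dots,v(Z_N)$. As a function of one entry $v$,

$$
\frac{e_{l+1}}{e_l}=\frac{e_{l+1}'+v\,e_l'}{e_l'+v\,e_{l-1}'},
$$

where primes refer to the other entries. By (9) this ratio is nondecreasing in $v$, and therefore so is each $U_i$. Since $dQ_2/dQ_1$ is proportional to $v$, the variable $v$ is stochastically larger under $Q_2$ than under $Q_1$. Passing from $B_{j-1}$ to $B_j$ replaces one $Q_1$ draw by a $Q_2$ draw, so the required coupling exists.

*Case $q_0=\mathbb 1_Aq_1$.* Here $Q_0=Q_1(\cdot\mid A)$. Take one $Q_1$ draw. Keep it if it lies in $A$, and otherwise replace it by a fresh $Q_0$ draw. This turns $B_{j-1}$ into $B_j$. It remains to show that replacing a point outside $A$ by a point inside $A$ cannot decrease any $U_i$.

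Let $a_l$ and $b_l$ be the elementary symmetric polynomials of the weights $q_1/q_2$ of the points inside and outside $A$, respectively. By (1), $U_i$ is the mean of the nondecreasing function $l\mapsto\binom li/\binom mi$ under probabilities proportional to $a_lb_{m-l}$.

Use primes for the quantities after the replacement. There are positive weights $w_1,w_2$ with

$$
a_l'=a_l+w_1a_{l-1},\qquad b_l=b_l'+w_2b_{l-1}' .
$$

For $l<r$, inequality (9) gives $a_r'a_l\ge a_l'a_r$ and $b_{m-r}'b_{m-l}\ge b_{m-l}'b_{m-r}$. Multiplying these shows that the new probabilities dominate the old ones in likelihood ratio order, and hence stochastically. ∎

### A.3 Proof of Theorem 3

Each of the two limits is at least $(e^{-\tau}U_j)^{1/j}$ for every $j\in J$, with its own value of $\tau\ge1$. Fix $y\ge\tau$ and put

$$
\delta\triangleq2\,\omega\bigl(2(k+1)y\bigr)+3y/m .
$$

We claim that $\Pr(1-L/\rho>9\delta)\le e^{-y}$. This is trivial if $\delta\ge1/9$, so assume $\delta<1/9$. Then $(1-\delta)^2\ge e^{-3\delta}$.

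Let $j$ be the largest power of two not exceeding $y/(3\delta)$. Since $3<y/(3\delta)\le m/9$, we have $j\in J$, $j\le m/2$ and $j>y/(6\delta)$. Let

$$
F\triangleq\{\ell_0>0,\ M_j<e^{-3\delta j}\},
$$

and suppose that $B_0(F)>e^{-y}$. Applying Lemma 2 repeatedly with $s=2y$ gives

$$
B_i(F)\ge e^{-3\delta i}B_0(F)\ge e^{-2y}\qquad(0\le i\le j).
$$

But (5) gives $B_j(F)<e^{-3\delta j}B_0(F)$, a contradiction. So $B_0(F)\le e^{-y}$. Almost surely outside $F$,

$$
L/\rho\ge\exp(-y/j-3\delta)\ge e^{-9\delta}\ge1-9\delta,
$$

which proves the claim.

By (2), $9\delta\le36(y/\tau)\{\omega(k\tau)+\tau/m\}$. Integrating the tail bound gives

$$
\mathrm E\,(1-L/\rho)_+\le36\,\{\omega(k\tau)+\tau/m\}\Bigl(1+\int_1^\infty e^{-\tau v}\,dv\Bigr),
$$

and $36(1+1/e)<50$. ∎

### A.4 Proof of Theorem 4

Apply Lemma 3 with $s=t/2$. Validity at $\nu'$ gives

$$
\Pr\nolimits_\nu\bigl(L'>\rho(1-d/2)\bigr)\le(e^{t/2}\alpha)^{1/2}=\alpha^{1/4}.
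$$

Let $d\uparrow\omega(t/2)$. By (2), $\omega(t/2)/2\ge\omega(t)/3$. This proves the probability bound when $\Delta=\omega(t)$.

Now assume (R). For $\eta>0$, choose $z$ with $q_1(z)>0$ and $q_r(z)\le\eta q_1(z)$ for all $r\ne1$. Let $\nu'\triangleq\nu+\gamma\delta_z$, with $\gamma$ chosen so that $c_1'=c_1e^{t/(2m)}$. As $\eta\downarrow0$, we have $c_r'\to c_r$ for $r\ne1$, so $\rho'\to\rho e^{-t/(2m)}$. Since $Q_r\le(c_r'/c_r)Q_r'$,

$$
\Pr\nolimits_\nu(L'>\rho')\le\alpha\prod_{r\ge1}(c_r'/c_r)^{n_r}\ \longrightarrow\ \alpha e^{t/2}=\alpha^{1/2}.
$$

By Fatou's lemma, $\Pr_\nu(L'>\rho e^{-t/(2m)})\le\alpha^{1/2}$. Since $1-e^{-t/(2m)}\ge\min(1,t/m)/3$, this covers the other possible value of $\Delta$.

The bound on the expectation follows from $(1-e^{-1/4})/3>1/14$. ∎

### A.5 Proof of Theorem 5

By (5) and Lemma 1,

$$
\mathrm E\,|M_1-1|\le2\sup_F|B_1(F)-B_0(F)|\le2\,\omega(k/4),
$$

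where the supremum is over symmetric events.

Next let $\nu'=u\nu$, with $u=1-h/2$ and $h\in\mathcal H(1)$. Let $g$ belong to the class $\mathcal H(k/4)$ computed at $\nu'$. Since $Q_r\le2Q_r'$, we have $\sum_rn_r\mathrm{Var}_r(g)\le k/2$. Since $u$ and $g$ take values in $[0,1]$, we also have $\mathrm{Var}_r(ug)\le2\mathrm{Var}_r(u)+2\mathrm{Var}_r(g)$. Hence $ug\in\mathcal H(k+1/2)$, and

$$
Q_0'g-Q_1'g=\frac{Q_0(ug)-Q_1(ug)+(Q_1'g)(Q_1u-Q_0u)}{Q_0u}
\le2\,\omega(k+\tfrac12)+\omega(1)\le3.5\,\omega(k).
$$

The first assertion, applied at $\nu'$, now gives the bound $7\omega(k)$.

For the lower bound, take $\nu'$ from Lemma 3 with $s=1$, and let $F\triangleq\{\widehat\rho\ge(\rho+\rho')/2\}$. If $\Pr_\nu(F)\le1/2$, the risk at $\nu\in\mathcal N$ is at least $d/8$. Otherwise $\Pr_{\nu'}(F)\ge1/(4e)$, and the risk at $\nu'$ is at least $d/(16e)\ge d/44$. Let $d\uparrow\omega(1)$. ∎

### A.6 Proof of Theorem 6

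Suppose that $Q_r\wedge Q_s$ has mass $\gamma>0$. Integrating $|Q_rg-Q_sg|\le|g-Q_rg|+|g-Q_sg|$ against it gives

$$
\gamma\,|Q_rg-Q_sg|\le\mathrm{Var}_r(g)^{1/2}+\mathrm{Var}_s(g)^{1/2}. \tag{10}
$$

By connectedness, $\sum_rn_r\mathrm{Var}_r(g)$ is therefore equivalent to the squared norm of $L^2(Q_1+\dots+Q_k)$ modulo constants. The functional $g\mapsto Q_0g-Q_1g$ is bounded on this space. The Riesz theorem provides a function $h^*$ such that, with $G_r\triangleq(h^*-Q_rh^*)Q_r$ for $0\le r\le k$,

$$
Q_0-Q_1=\sum_{r\ge1}n_rG_r,\qquad
\sigma^2=Q_0h^*-Q_1h^*=\sum_{r\ge1}n_r\mathrm{Var}_r(h^*). \tag{11}
$$

The proportions are fixed, so $Nh^*$ and $N\sigma^2$ do not depend on $N$. Let $T\triangleq\sum_ih^*(Z_i)-\sum_rn_rQ_rh^*$. Then $\mathrm{Var}(T)=\sigma^2$, and $T/\sigma$ is asymptotically standard normal.

We write symmetrized products of signed measures as ordinary products. This product is commutative, and the total variation norm is submultiplicative for it. Thus $B_i=Q_0^iQ_1^{m-i}\prod_{r\ge2}Q_r^{n_r}$, and we let $B_i/Q_r$ denote the same product with one factor $Q_r$ omitted. The mean of $T$ under $B_i$ is $i\sigma^2$. Expanding $T-i\sigma^2$ over the draws, and using (11), gives

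$$
(T-i\sigma^2)\cdot B_i=iG_0\frac{B_i}{Q_0}-iG_1\frac{B_i}{Q_1}+\sum_{r\ge1}n_rG_r\frac{B_i}{Q_r},
\qquad
B_{i+1}-B_i=\sum_{r\ge1}n_rG_r\frac{B_i}{Q_1}.
$$

Subtracting,

$$
B_{i+1}-(1+T-i\sigma^2)\cdot B_i
=\sum_{r\ge2}n_rG_r(Q_r-Q_1)\frac{B_i}{Q_1Q_r}+iG_1\frac{B_i}{Q_1}-iG_0\frac{B_i}{Q_0}. \tag{12}
$$

Let $j\triangleq\lceil\sqrt{2t}/\sigma\rceil=O(\sqrt N)$. We bound (12) uniformly over $i<j$ using three estimates.

1. The norm $\|G_rQ_r^{\,l}\|$ is the mean absolute value of an average of $l+1$ independent copies of $h^*-Q_rh^*$. For $r\ge1$ and $l$ of order $N$, it is $O(N^{-3/2})$.
2. By the same identity and the law of large numbers in $L^1(Q_0)$, we have $i\,\|G_0Q_0^{\,i-1}\|=o(N^{-1/2})$.
3. If a product $\Pi$ has on the order of $N$ factors of each of $Q_1,\dots,Q_k$, then $\|(Q_r-Q_1)\Pi\|=O(N^{-1/2})$. Indeed, define $h$ as in (6) with $\boldsymbol W\sim\Pi$. The proof of Lemma 1 gives $\mathrm{Var}_s(h)=O(1/N)$ for every $s\ge1$, uniformly in $F$. Now apply (10) along a path from $r$ to $1$.

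In each term of the sum in (12), divide the factors of $B_i/(Q_1Q_r)$ about equally between $G_r$ and $Q_r-Q_1$. By estimates 1 and 3, the sum has norm $O(1/N)$. The second term has norm $O(1/N)$ by estimate 1, and the third has norm $o(N^{-1/2})$ by estimate 2. Restricting to $\{\ell_0>0\}$ and using (5), we obtain

$$
\max_{i<j}\ \mathrm E\,\bigl|M_{i+1}-(1+T-i\sigma^2)M_i\bigr|=o(\sigma).
$$

The case $i=0$ is the first assertion.

These $j$ errors sum to $o(1)$ in $L^1$. For any fixed $b$, on the event $|T|\le b\sigma$, all partial products of the factors $1+T-i\sigma^2$ with $i<j$ are bounded away from zero and infinity for large $N$. Iterating, and then letting $b$ grow, gives

$$
\log M_j=\sum_{i<j}\log(1+T-i\sigma^2)+o_p(1)=jT-j^2\sigma^2/2+o_p(1).
$$

Since $j\le m$ eventually,

$$
\log(L_*/\rho)\ge(\log M_j-t)/j=T-\sigma\sqrt{2t}+o_p(\sigma).\qquad∎
$$

### A.7 Proofs of the corollaries

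*Corollary 7.* Coverage follows from Theorems 1 and 2. Let $h^*\triangleq\pi(f-\beta)/m$. Then $Qh^*=0$, and (4) gives $h^*\cdot(mP+nQ)=(f-\beta)P$. Comparing total masses shows that $mPh^*=\theta-\beta$. Hence, for every bounded $h$,

$$
\mathrm{Cov}_P(f,h)=m\,\mathrm{Cov}_P(h^*,h)+n\,\mathrm{Cov}_Q(h^*,h).
$$

Taking $h=h^*$ gives $V=m\mathrm{Var}_P(h^*)+n\mathrm{Var}_Q(h^*)$.

For $\theta>0$ we have $\theta(Q_0h-Q_1h)=\mathrm{Cov}_P(f,h)$. The Cauchy–Schwarz inequality bounds $\theta\omega$ from above. Multiples of $mh^*+\beta=\pi f+(1-\pi)\beta$, which takes values in $[0,1]$, bound it from below. Together they give

$$
\min\{mV,\sqrt{sV}\}\le\theta\,\omega(s)\le\sqrt{sV}. \tag{13}
$$

Replacing $f$ by $1-f$ leaves $V$ unchanged. For $k=2$ and level $\alpha/2$ we have $\tau\le6t$. Theorem 3 and (13), applied to both endpoints, now give the upper bound.

For the lower bound, assume by symmetry that $\theta\ge1/2$. The lower endpoint of a competing interval is a valid lower limit. By Theorem 4, with probability at least $1-\alpha^{1/4}-\alpha>1/3$, the interval covers $\theta$ and extends at least $\theta\Delta/3$ below it. We always have $\theta\Delta\ge\min(1,t/m)/2$. If $\sqrt{tV}>t/m$, then $mV>\sqrt{tV}$, and (13) also gives $\theta\Delta\ge\sqrt{tV}$. ∎

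*Corollary 8.* Validity is Theorem 2. By (4), $mP\pi=m-D$, and so

$$
m(\pi-P\pi)P+n(\pi-Q\pi)Q=D\,(P-Q).
$$

Thus $\pi/D$ plays the role of $h^*$ in (11), which gives the stated formula for $\sigma^2$. The problems for $c$ and $1/c$ have the same modulus. Arguing as for (13),

$$
\min\{D\sigma^2,\ \sigma\sqrt s\}\le\omega(s)\le\sigma\sqrt s .
$$

Theorem 3 gives the upper bound.

By Theorem 4, the loss of any valid pair of limits is at least a constant times

$$
\max\{\omega(t),\ \min(1,t/m),\ \min(1,t/n)\}.
$$

This suffices if $D\sigma^2\ge\min(1/2,\sigma\sqrt t)$. Otherwise $D\sigma<\sqrt t$ and $D(1/m+1/n)>1/2$. Then $\sigma\sqrt t<t/D<2t(1/m+1/n)$, so it suffices in this case too. ∎

## Appendix B: An additional example

The following example shows that no valid procedure can replace the factor $\sqrt k$ implicit in Theorem 3 by one of smaller order than $\sqrt k/\log k$.

**Proposition 9.** *For infinitely many $k$ there is an instance, with $m$ arbitrary, at which $\omega(t)\le3(\log_2k)\sqrt{t/k}$, and yet every valid lower limit satisfies $\Pr(L'\le0)\ge(1-\alpha)/2$.*

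*Proof.* For an integer $s\ge4$, join two vertices $a$ and $b$ by $2^{s-2}$ internally disjoint paths of $s$ edges each. Let $S$ be the vertex set and $\nu$ counting measure. Put $q_0=\mathbb 1_{\{a\}}$ and $q_1=\mathbb 1_{\{b\}}$. For each edge, take one draw from the distribution whose unnormalized density is the indicator of its two endpoints. Then $k=s2^{s-2}+1>2^s$.

The variance of $h$ under an edge's distribution is a quarter of its squared increment across that edge. Applying the Cauchy–Schwarz inequality along each path gives $2^{s-2}\{h(a)-h(b)\}^2\le4st$ for $h\in\mathcal H(t)$. Hence $\omega(t)\le2s\sqrt{t/(k-1)}$, which implies the stated bound.

Orient each edge toward the endpoint that was drawn. With probability at least $1-2^{s-2}2^{1-s}=1/2$, every path contains edges of both orientations. Fix such an outcome $\boldsymbol z$ and any $\varepsilon>0$. Along each path we can choose increments of $\log\nu'$ that have the observed signs, are arbitrarily large in magnitude, and sum to $\log\varepsilon$ from $b$ to $a$. This produces instances with $\rho'=\varepsilon$ under which $\boldsymbol z$ has probability arbitrarily close to one. Validity therefore forces $\Pr(L'>\varepsilon\mid\boldsymbol z)\le\alpha$. Let $\varepsilon\downarrow0$ and sum over $\boldsymbol z$. ∎

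## References

Balle, B., Bell, J., Gascón, A. and Nissim, K. (2019). The privacy blanket of the shuffle model. *Advances in Cryptology, CRYPTO 2019*.

Bennett, C. H. (1976). Efficient estimation of free energy differences from Monte Carlo data. *J. Comput. Phys.* 22, 245–268.

Block, A. and Shetty, A. (2026). Partition function estimation under bounded f-divergence. arXiv:2602.23535.

Cai, T. T. and Low, M. G. (2004). An adaptation theory for nonparametric confidence intervals. *Ann. Statist.* 32, 1805–1840.

Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *Ann. Appl. Probab.* 28, 1099–1135.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* 19, 633–667.

Dupuis, P., Liu, Y., Plattner, N. and Doll, J. D. (2012). On the infinite swapping limit for parallel tempering. *Multiscale Model. Simul.* 10, 986–1022.

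Gill, R. D., Vardi, Y. and Wellner, J. A. (1988). Large sample theory of empirical distributions in biased sampling models. *Ann. Statist.* 16, 1069–1112.

Grosse, R. B., Ghahramani, Z. and Adams, R. P. (2015). Sandwiching the marginal likelihood using bidirectional Monte Carlo. arXiv:1511.02543.

Harrison, M. T. (2012). Conservative hypothesis tests and confidence intervals using importance sampling. *Biometrika* 99, 57–69. arXiv:1004.2910.

Kong, A., McCullagh, P., Meng, X.-L., Nicolae, D. and Tan, Z. (2003). A theory of statistical models for Monte Carlo integration. *J. R. Stat. Soc. B* 65, 585–604.

Meng, X.-L. and Wong, W. H. (1996). Simulating ratios of normalizing constants via a simple identity: a theoretical exploration. *Statist. Sinica* 6, 831–860.

Midzuno, H. (1952). On the sampling system with probability proportionate to sum of sizes. *Ann. Inst. Statist. Math.* 3, 99–107.

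Ming, J., Ramdas, A., Shen, Y., Wang, R. and Waudby-Smith, I. (2026). A triply efficient finite-sample confidence interval for bounded means. arXiv:2607.18661.

Ming, J., Shen, Y. and Wang, R. (2026). Optimized combination of independent or simultaneous e-values. Preprint.

Neal, R. M. (2005). Estimating ratios of normalizing constants using linked importance sampling. arXiv:math/0511216.

Shirts, M. R. and Chodera, J. D. (2008). Statistically optimal analysis of samples from multiple equilibrium states. *J. Chem. Phys.* 129, 124105.

Vardi, Y. (1985). Empirical distributions in selection bias models. *Ann. Statist.* 13, 178–203.
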